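# Least Explanation Views for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explanation view (Chen et al., SIGMOD 2024) explains a class label of a graph neural network (GNN) by graph patterns. Their matches induce a subgraph that keeps the label, and whose removal loses it. Such views are fitted to given graphs, although patterns are queries that can be run on any graph. We ask whether there is a best view among those that explain the label on *every* graph. **(1)** We show that there always is. For any classifier and any class of graphs closed under induced subgraphs, a unique *least view* selects, on each graph, only nodes that all valid views select. **(2)** We determine the complexity of evaluating it for a fixed GNN. It is EXPTIME-complete when validity is required on the subgraphs of a database. When validity is required on all graphs of bounded degree, it is PSPACE-complete with max pooling and undecidable with sum pooling, in both cases already on trees of degree three. **(3)** We give a black-box algorithm that finds the least view of a bounded-degree database exactly, in linear time, whenever some valid view meets a fixed size bound.

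## 1 Introduction

GNNs are widely used to classify molecules and networks, and their users want to know which substructures account for a label. Chen et al. [1] proposed to answer with a database object, the *explanation view*. Its upper tier is a set of patterns. Its lower tier holds, for each graph with label $l$, the subgraph induced by their matches. This subgraph must be *consistent* (it has label $l$) and *counterfactual* (the rest of the graph does not).

Their system, GVEX, first chooses the subgraphs, one graph at a time, and then mines patterns that cover them. An analyst who reuses the patterns as queries has no guarantee that the answer is an explanation.

**Example 1.1.** Suppose a GNN calls a compound a mutagen when it contains at least two of three groups $a,b,c$, each represented by a node. In a compound with one group of each kind, every pair is a minimal explanation subgraph, and nothing favors one pair. The patterns $\{a,b\}$ explain this compound. On its fragment with groups $a$ and $c$, however, they return $a$ alone, which is not a mutagen. Only by keeping all three groups does a view explain the fragments too.

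In the example, requiring correctness on all graphs removed an arbitrary choice. This raises two questions: **(1)** *Does every classifier have a best view among those that are always correct?* **(2)** *How hard is that view to compute?*

**Table 1.** Evaluating the least view of a fixed GNN.

| View must be valid on | Model | Complexity |
|---|---|---|
| subgraphs of a database | any (hard for max pooling) | EXPTIME-complete |
| all graphs of degree $\le 2$ | max pooling | PTIME |
| all graphs of degree $\le\Delta$, $\Delta\ge3$ | max pooling | PSPACE-complete |
| all graphs of degree $\le\Delta$, $\Delta\ge3$ | sum pooling | RE-complete |
| subgraphs of a bounded-degree database, given a feasible constant size bound | any | linear time, plus inference |

**Contributions.**

**(1)** We formulate the least view problem, and show that consistency on all graphs already implies the counterfactual property (§3).

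**(2)** We prove the completeness results of Table 1 (§3.3).

**(3)** We prove that the least view exists and is unique, with no assumption on the architecture (§4). It is optimal even among all monotone, componentwise explainers. We also show that, under max or mean pooling, a ring can belong to it only together with all longer unrollings of that ring.

**(4)** We give an exact linear-time algorithm for size-bounded views (§5).

**Related Work.**

*Explanation of GNNs.* Consistency and counterfactuality were combined for single graphs by Tan et al. [2], and for views in [1]. GVEX optimizes an influence score on the given graphs. We minimize the selected nodes, subject to validity on a whole class. Minimal and prime-implicant explanations of a single graph are not unique [3], and symmetry can prevent any isomorphism-invariant rule from returning a minimal explanation [4].

*Unique explanations.* The closest result is due to Bassan, Amir and Katz [5]: a classifier on vectors has a unique minimal globally sufficient set of features. That set is the same for all inputs and labels, and its supersets remain sufficient. A view is specific to one label, its output depends on the input, and adding a pattern can invalidate it (Example 4.2).

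*Monotone models.* Monotone GNNs have exact descriptions by rules or minimal trees [6, 7]. For a monotone classifier, the least view reduces to minimal witnesses, as in why-provenance [8]. We do not assume that the classifier is monotone. Repairing a smallest counterexample, as we do, is familiar from canonical bases of implications [9].

*Complexity of explanations.* For fixed GNNs, Sandrock, Gärtner and Malhotra [10] classify five explanation problems on a single graph, reaching $\Sigma_2^P$ and #P. With bounded aggregation and readout, all five are tractable on bounded treewidth. Such GNNs include max-pooled ones on graphs of bounded degree, for which we obtain PSPACE-hardness on trees. We know of no earlier study of least views.

## 2 Preliminaries

### 2.1 Graphs and GNN-based Classifiers

**Graphs.** Graphs are finite, simple and undirected, and may be disconnected. Each node has a type from a finite set $\Sigma$, which is also its input feature. Isomorphisms preserve types. We write $H\sqsubseteq G$ if $H$ is an induced subgraph of $G$, $G\setminus H$ for the subgraph induced by the other nodes, and $\sqcup$ for disjoint union.

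**Classifiers.** A classifier $\mathcal M$ is an isomorphism-invariant labeling of nonempty graphs. The empty graph has no label. We fix a label $l$ throughout.

**GNNs.** A GNN computes node embeddings by message passing, pools them by max, mean or sum, and applies a *head*. As in [1], a *fixed* GNN is not part of the input and has polynomial-time inference.

The depth-0 *color* of a node is its type. Its depth-$(j+1)$ color consists of its depth-$j$ color and the multiset of those of its neighbors. Embeddings are functions of depth-$k$ colors, for a $k$ that depends only on the GNN [11]. So with max pooling, the label depends only on the set $\mathrm{col}(G)$ of colors present. Bounded degree allows only finitely many colors, and the following standard converse holds (§A.1).

**Lemma 2.1.** *On nonempty graphs of degree at most $\Delta$, a $k$-layer ReLU GNN can assign label $l$ according to (a) any condition on $\mathrm{col}(G)$, with max pooling and a linear head; or (b) any Boolean combination of integer linear inequalities in the color counts, with sum pooling and a ReLU head.*

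### 2.2 Explanation Views

A *pattern* is a nonempty connected graph, and a *match* is an induced subgraph isomorphic to it. We identify a *view* with its pattern set $\mathcal P$, which may be infinite. Following the definition of graph views in [1], $\mathcal P(G)$ is the subgraph induced by all nodes that lie in a match. We say that these nodes are *selected*. The definition gives four properties.

- **(V1)** If $H\sqsubseteq G$, then $\mathcal P(H)\sqsubseteq\mathcal P(G)$.
- **(V2)** If $\mathcal P(G)\sqsubseteq H\sqsubseteq G$, then $\mathcal P(H)=\mathcal P(G)$.
- **(V3)** $\mathcal P(G\sqcup H)=\mathcal P(G)\sqcup\mathcal P(H)$.
- **(V4)** $\mathcal P(G\setminus\mathcal P(G))$ is empty.

When $\mathcal M(G)=l$, a subgraph $H\sqsubseteq G$ is an *explanation subgraph* if $\mathcal M(H)=l$ and $\mathcal M(G\setminus H)\ne l$.

## 3 Valid and Least Views

### 3.1 Quality Measures

**Validity.** A *scope* $\mathcal H$ is a class of graphs closed under isomorphism and induced subgraphs. This closure is natural, since explanations are themselves tested by running $\mathcal M$ on induced subgraphs. We use two scopes:

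- $\mathrm{sub}(\mathcal G^l)$, the induced subgraphs of a finite database $\mathcal G^l$ of graphs with label $l$;
- $\mathcal B_\Delta$, all graphs of degree at most $\Delta$.

A view is *valid* on $\mathcal H$ if $\mathcal P(G)$ is an explanation subgraph of every $G\in\mathcal H$ with label $l$. The view of all single nodes is always valid, but says nothing.

A *failure* of $\mathcal P$ is a graph $G\in\mathcal H$ with $\mathcal M(G)=l$ and $\mathcal M(\mathcal P(G))\neq l$. It is *minimal* if no proper induced subgraph is a failure.

**Lemma 3.1.** *A view is valid if and only if it has no failure.*

**Proof:** A valid view has no failure. Conversely, suppose there is none, and let $R=G\setminus\mathcal P(G)$ for some $G\in\mathcal H$. By (V4), $\mathcal P(R)$ is empty. As $R\in\mathcal H$ is not a failure, $\mathcal M(R)\ne l$. ∎

**Conciseness.** Write $\mathcal P\preceq\mathcal Q$ if $\mathcal P(G)\sqsubseteq\mathcal Q(G)$ for all $G\in\mathcal H$. Then $\mathcal P$ is at least as sparse as $\mathcal Q$ on every database from $\mathcal H$, and meets every upper size bound that $\mathcal Q$ meets.

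### 3.2 Least View Problem

**Problem 1.** *Given $\mathcal M$, $l$ and $\mathcal H$, find a* least view: *a valid $\mathcal P^*$ such that $\mathcal P^*\preceq\mathcal Q$ for every valid $\mathcal Q$.*

The decision problem, *least view membership* (LVM), takes $G\in\mathcal H$ and a node $v$, and asks whether every valid view selects $v$ in $G$. By Theorem 4.1, this holds exactly when $v\in\mathcal P^*(G)$.

### 3.3 Hardness and Properties

**Theorem 3.2.** *Fix $\Delta\ge3$.*

1. *On $\mathrm{sub}(\mathcal G^l)$, with $\mathcal G^l$ part of the input, LVM is in EXPTIME for every fixed GNN. It is EXPTIME-hard for a fixed one-layer GNN with max pooling and a linear head, on graphs of degree at most 3.*
2. *On $\mathcal B_\Delta$, LVM is in PSPACE for every fixed GNN with max pooling. It is PSPACE-hard for one such GNN with a linear head, even if $G$ is a tree of degree at most 3. On $\mathcal B_2$ it is in PTIME.*
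3. *On $\mathcal B_\Delta$, LVM is recursively enumerable (RE) for every fixed GNN. It is RE-hard for a fixed two-layer GNN with sum pooling and a ReLU head, even if $G$ is a tree of degree at most 3.*

**Proof sketch:** The GNN checks Horn rules over designated leaves, called *flags*. A valid view that selects the premises of a rule must select its conclusion. By (V1) and (V3), a flag selected once is selected wherever the same subgraph occurs. Deductions made in different graphs therefore combine. In (1) they evaluate a Datalog program, in (2) a quantified Boolean formula, and in (3) they follow the run of a counter machine. The upper bounds rest on Algorithm 1. Full proofs are in §A.2–A.5.

**Forced patterns.** The positive results rest on one property, which holds beyond views. An *explainer* $E$ maps each $G\in\mathcal H$ to an induced subgraph, commutes with isomorphisms, and is *monotone* and *componentwise*, that is, it satisfies (V1) and (V3). It is *consistent* if $\mathcal M(G)=l$ implies $\mathcal M(E(G))=l$. Every valid view is a consistent explainer. We extend $\preceq$ to explainers.

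**Lemma 3.3.** *Let $E$ be a consistent explainer, let $\mathcal P\preceq E$, and let $G$ be a minimal failure of $\mathcal P$. Then $E(G)=G$, and $\mathcal P\preceq E$ still holds after the components of $G$ are added to $\mathcal P$.*

**Proof:** We have $\mathcal P(G)\sqsubseteq E(G)\sqsubseteq G$, so $\mathcal P(E(G))=\mathcal P(G)$ by (V2). This graph does not have label $l$, while $E(G)$ does. Hence $E(G)$ is a failure, and minimality gives $E(G)=G$.

By (V3), $E(F)=F$ for each component $F$ of $G$. So every match $F'$ of $F$ in a graph $H\in\mathcal H$ satisfies $F'=E(F')\sqsubseteq E(H)$. ∎

## 4 Generating Least Views

**Theorem 4.1.** *For every classifier, label and scope, there is a valid view $\mathcal P^*$ such that $\mathcal P^*\preceq E$ for every consistent explainer $E$. In particular, it is a least view. All least views select the same nodes, and one of them is a subset of all the others.*

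**"Fail-and-Repair".** We start with no patterns, and repeatedly turn a smallest failure into patterns. List $\mathcal H$ up to isomorphism by nondecreasing number of nodes.

> **Algorithm 1** (Repair)
>
> 1. $\mathcal P:=\emptyset$;
> 2. **while** $\mathcal P$ has a failure **do**
> 3. &emsp; let $G$ be the first failure in the list;
> 4. &emsp; add the components of $G$ to $\mathcal P$;
> 5. **return** $\mathcal P$.

Let $\mathcal P_t$ be the view after $t$ rounds, and let $\mathcal P^*=\bigcup_t\mathcal P_t$. On an infinite scope, the algorithm enumerates $\mathcal P^*$ and need not stop.

**Example 4.2.** Take all graphs as the scope.

(1) Suppose label $l$ is preserved under adding nodes. The minimal graphs with label $l$ are the minimal failures of $\emptyset$. Their components form a valid view, hence the least one.

(2) Suppose a compound is a mutagen when two conditions hold: it contains exactly one of the types $a,b$ or all of $a,b,c$; and if it contains $d$, it contains $e$. The least view is $\{a,b,c\}$. It includes $c$, which lies in no minimal mutagen. It omits $e$, although deleting $e$ can change the label. The larger view $\{a,b,c,d\}$ is not valid.

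(3) Suppose label $l$ means that every node has degree at least two. Every ring (chordless cycle) is a minimal graph with this label, and the rings form a valid view. So the least view is infinite, even for a one-layer GNN.

**Correctness & Optimality.** We now prove Theorem 4.1. Each graph chosen in line 3 is a minimal failure. By Lemma 3.3 and induction, $\mathcal P_t\preceq E$ for all $t$, so $\mathcal P^*\preceq E$.

A chosen graph is fully selected from then on, so it is chosen only once. Suppose $G$ were a failure of $\mathcal P^*$. The sequence $\mathcal P_t(G)$ stabilizes, so $G$ would be a failure in every round from some point on. Each such round would choose a new graph no later than $G$ in the list, which is impossible. By Lemma 3.1, $\mathcal P^*$ is valid.

Two least views lie below each other, so they select the same nodes. For a connected $F\in\mathcal H$, let
$$U(F)=\text{the subgraph of }F\text{ induced by the nodes of all }\mathcal P^*(F-v),\ v\in F.$$
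Call $F$ *irreducible* if $\mathcal P^*(F)=F\ne U(F)$. In any least view, a node of such an $F$ outside $U(F)$ can be selected only by a match equal to $F$. Thus every least view contains all irreducible patterns. Conversely, any other pattern of $\mathcal P^*$ is covered by matches of smaller patterns of $\mathcal P^*$. By induction on size, the irreducible patterns alone form a least view. ∎

**Time Cost.** The scope $\mathrm{sub}(\mathcal G^l)$ has at most $\sum_{G\in\mathcal G^l}2^{|G|}$ members up to isomorphism. This bounds the number of rounds, and brute-force matching makes each round exponential at most. Hence LVM is in EXPTIME. On $\mathcal B_\Delta$, a node lies in $\mathcal P^*(G)$ exactly when some round selects it, so LVM is in RE.

**Rings.** GVEX reports carbon rings as patterns [1], although message passing cannot distinguish a ring from its unrollings [12]. The least view inherits this limitation. The *$j$-fold unrolling* of a ring is the ring that repeats its sequence of types $j$ times.

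**Proposition 4.3.** *Let $\mathcal M$ use max or mean pooling, with scope $\mathcal B_\Delta$. If $\mathcal P^*$ selects all of a ring, it selects all of each unrolling. Hence every finite valid view covers the sufficiently long unrollings by path patterns alone.*

The proof is in §A.6.

## 5 Fast Size-bounded Algorithm

In practice one bounds the number $u$ of nodes selected per graph, as in the experiments of [1]. Call $u$ *feasible* if some view valid on $\mathrm{sub}(\mathcal G^l)$ selects at most $u$ nodes in each graph of $\mathcal G^l$.

**Theorem 5.1.** *Fix $\Sigma$, $\Delta$ and $u$. For any classifier and any database $\mathcal G^l\subseteq\mathcal B_\Delta$, Algorithm 2 takes linear time and $2|\mathcal G^l|+O(1)$ black-box calls to $\mathcal M$.*

1. *If $u$ is feasible, it returns a least view on $\mathrm{sub}(\mathcal G^l)$.*
2. *Otherwise, it either reports infeasibility, or returns a view that lies below every valid view and gives each graph of $\mathcal G^l$ an explanation subgraph of at most $u$ nodes.*

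> **Algorithm 2** (BoundedRepair)
>
> 1. compute the scope $\mathcal H_u$ of graphs in $\mathrm{sub}(\mathcal G^l)$ with at most $u$ nodes;
> 2. $\mathcal P:=$ Repair on $\mathcal H_u$;
> 3. **if** each $\mathcal P(G)$, $G\in\mathcal G^l$, is an explanation subgraph with at most $u$ nodes, **return** $\mathcal P$;
> 4. **else report** "infeasible".

**Analysis.** A minimal failure in $\mathcal H_u$ is also a minimal failure in $\mathrm{sub}(\mathcal G^l)$. By Lemma 3.3, $\mathcal P\preceq\mathcal Q$ for every valid $\mathcal Q$. Together with line 3, this gives (2).

Now let $\mathcal Q$ witness feasibility. Suppose $\mathcal P$ has a failure, and take a minimal one $H\sqsubseteq G\in\mathcal G^l$. By Lemma 3.3 and (V1),
$$H=\mathcal Q(H)\sqsubseteq\mathcal Q(G).$$
So $H$ has at most $u$ nodes, which contradicts line 2. Thus $\mathcal P$ is valid, is least, and passes line 3.

Up to isomorphism, there are constantly many graphs with at most $u$ nodes. Containing one of them is a first-order property, and these are decidable in linear time on graphs of bounded degree [13]. This implements line 1. Line 2 has constant cost. In line 3, selection of a node depends only on a ball of constant size, and each graph needs two calls to $\mathcal M$. ∎

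The constants are at least exponential in $u$.

## 6 Conclusion

Requiring an explanation view to be correct on a class closed under induced subgraphs makes the best view unique. Evaluating that view is complete for EXPTIME, PSPACE or RE, depending on the scope and the pooling. Under a feasible constant size bound, it takes linear time.

The study is theoretical: the hard GNNs are constructed, and we have not measured the least views of trained models. We leave open the exact complexity on $\mathcal B_\Delta$ under mean pooling. Our PSPACE algorithm also uses a finite table that depends on the GNN, and we do not show how to obtain it from the weights.

## A Appendix: Proofs

### A.1 Proof of Lemma 2.1

A node's one-hot color and the sum of its neighbors' one-hot colors range over a finite set, and they determine its next color. A ReLU network can interpolate any function on a finite set. So $k$ layers can output any function of the depth-$k$ color.

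(a) For each set $B$ of colors, output the bit $[\text{color}\notin B]$. Max pooling gives $1-[\mathrm{col}(G)\subseteq B]$. By Möbius inversion, the functions $A\mapsto[A\subseteq B]$ span all functions on sets of colors. A linear head with a bias therefore suffices.

(b) Sum pooling gives the color counts. For an integer $z$, we have $[z\ge1]=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$. This expresses both the inequalities and the connectives. ∎

### A.2 The Scheme of the Reductions

We split the types into *frame* types and *flag* types. The *frame* of a graph is the subgraph induced by its frame nodes. A graph is *tidy* if it is nonempty and each flag has exactly one neighbor, which is a frame node.

Each reduction declares some frames *well-formed*, never a single node, and specifies *rules*. Its classifier is
$$\mathcal M(G)=l\iff G\text{ is tidy, and if its frame is well-formed, }G\text{ satisfies the rules.}$$

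We use two observations.

**(O1)** A single frame node has label $l$, so a valid view $\mathcal P$ selects all frame nodes. Thus, if $G$ has label $l$ and a well-formed frame, $\mathcal P(G)$ has the same frame and satisfies the rules.

**(O2)** Let $\mathcal Q$ contain all single frame nodes. If $G$ is tidy, then $\mathcal Q(G)$ is tidy and has the same frame. By Lemma 3.1, $\mathcal Q$ is valid provided that $\mathcal Q(G)$ satisfies the rules whenever $G$ has label $l$ and a well-formed frame.

### A.3 Proof of Theorem 3.2(1)

The upper bound is in §4. For hardness, deciding whether a Datalog program over the domain $\{0,1\}$ derives a given ground atom is EXPTIME-complete [14].

**Normal form.** Split long rule bodies using auxiliary predicates, and duplicate the atom in bodies of length one. Merge all predicates into one of arity $n$, by padding and by coding their names in constant arguments. Introducing two copies of this predicate leaves four kinds of rules:
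$$\Rightarrow R_3(\bar t),\qquad R_1(\bar t)\wedge R_2(\bar t')\Rightarrow R_3(\bar t''),\qquad R_3(\bar x)\Rightarrow R_1(\bar x),\qquad R_3(\bar x)\Rightarrow R_2(\bar x).$$

**The database.** The *comb* of a ground atom $R_i(a_1,\dots,a_n)$ has a path made of a *begin* node, $n$ *cells* and an *end* node. A flag is attached to the begin node. The types of these nodes record the index $i$. The $j$-th cell has a *port* neighbor, and this port has a *bit* neighbor of type $a_j$.

For each Datalog rule $\rho$, the graph $G_\rho$ has an isolated *marker*, whose type is the kind of $\rho$, and one comb for each atom of $\rho$. At a variable argument, the port gets both bits. For a variable with occurrences $o_1,\dots,o_r$, $r\ge2$, join the 1-bit of $o_j$ to the 0-bit of $o_{j+1}$, cyclically. All degrees are at most 3. The database consists of the graphs $G_\rho$ and the comb of the goal atom.

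**The GNN.** A frame is well-formed if:

- exactly one marker type occurs, and the indices that occur are exactly those used by that kind of rule;
- each begin and end node has a cell neighbor, and each cell has three neighbors;
- each port has a cell neighbor and exactly one bit neighbor;
- each bit has a port as its only neighbor.

The only rule is that, if flags of all body indices of the marked kind occur, a flag of the head index occurs. Lemma 2.1(a) applies with $k=1$. The database graphs have all their flags, so they have label $l$.

In a well-formed frame inside $G_\rho$, all paths are complete and each port has one bit. No edge between bits survives, so all occurrences of a variable agree. Hence the well-formed frames in the scope are exactly those consisting of a marker and the disjoint, flagless combs of a ground instance of a Datalog rule of that kind.

**Correctness.** Let $\mathcal P$ be valid. The graph of a ground instance, with all its flags, has label $l$. By (O1) and (V3), if $\mathcal P$ selects the flag in each body comb, it selects the flag in the head comb. By induction, it selects the flag in the comb of every derivable atom.

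Conversely, let $\mathcal Q$ consist of the single frame nodes and the combs of derivable atoms. In a tidy graph of the scope with a well-formed frame, it keeps a flag exactly when that flag's atom is derivable. If all body flags are kept, the head flag was present and its atom is derivable, so it is kept too. By (O2), $\mathcal Q$ is valid.

Thus every valid view selects the flag of the goal comb if and only if the goal is derivable. ∎

### A.4 Proof of Theorem 3.2(2)

**Upper bound.** Consider the graphs $X\in\mathcal B_\Delta$ with $\mathcal P^*(X)=X$, including the empty graph. Choose representatives $X_1,\dots,X_r$, one for each value of $\mathrm{col}(X)$. This finite table does not depend on the input.

Let $F$ be connected. A match in $F$ either omits a node or equals $F$, so $\mathcal P^*(F)$ is $U(F)$ or $F$. We claim that, when $U(F)\ne F$,
$$\mathcal P^*(F)=F\iff \mathcal M(F\sqcup X_j)=l\ne\mathcal M(U(F)\sqcup X_j)\ \text{ for some }j.\tag{1}$$

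If the right side holds and $\mathcal P^*(F)=U(F)$, then $F\sqcup X_j$ is a failure of $\mathcal P^*$, which is impossible.

Conversely, if $\mathcal P^*(F)=F$, then $F$ is itself a pattern of $\mathcal P^*$. It was first added as a component of a minimal failure $F\sqcup X$ of some $\mathcal P_t$. The components of $X$ were added too, so $\mathcal P^*(X)=X$. Since $F\notin\mathcal P_t$, we have $\mathcal P_t(F\sqcup X)\sqsubseteq U(F)\sqcup X$. If $U(F)\sqcup X$ had label $l$, it would be a smaller failure by (V2). So $X$ satisfies the right side of (1). As the label depends only on the set of colors, so does its representative.

Together with (V3) and the definition of $U(F)$, (1) computes $\mathcal P^*(G)$ by a recursion of depth at most $|G|$, in polynomial space. In $\mathcal B_2$, a graph has $O(|G|^2)$ connected induced subgraphs, and memoization gives polynomial time.

**The tree.** We reduce from the PSPACE-complete problem [15] of evaluating
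$$\Phi=Q_1x_1\cdots Q_nx_n\,(K_1\wedge\dots\wedge K_m),$$
where the $K_r$ are clauses and $m,n\ge1$. Put $w=2n$ and $N=(m+1)w$.

The tree $T$ has a *spine*, a path of frame nodes divided into *cells* $0,\dots,N$ of eight *slots* each. For $0\le r\le m$, *row* $r$ consists of cells $rw+1,\dots,(r+1)w$. These stand for $x_1,\neg x_1,\dots,x_n,\neg x_n$, in order. Let $\lambda_i$ be the literal of cell $i$. A cell $i$ in row $r\ge1$ is *marked* if $\lambda_i\in K_r$.

Each slot carries at most one leaf, so $T$ has degree at most 3. Five slots of cell $i$ carry flags $t_i,y_i,z_i,g_i,h_i$. The other three carry frame leaves: $s_i$ if $1\le i\le w$, $p_i$ if $i\ge1$, and $q_i$ if $i>w$.

The type of a spine node records its slot and the following data on its cell $i$:

- the parity of $i$, and which of $i=0$, $i=1$, $i\le w$, $i=w+1$, $i=N$ hold;
- whether the cell is first in its row, and whether it is marked;
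- in row 0, the quantifier of its variable.

The set of types does not depend on $\Phi$.

**The rules.** A set $C$ of frame nodes of $T$ is well-formed if it contains the spine, its $p$-leaves are $p_1,\dots,p_a$ for some $a\ge1$, and its $q$-leaves are $q_{w+1},\dots,q_b$ for some $b>w$. Cell $a$ is the *sender* and cell $b$ is the *receiver*. The sender is *ready* if $a=1$ or $y_{a-1}$ is present. The receiver is *ready* if $b=w+1$ or $z_{b-1}$ is present.

The following rules say which flags must be present.

- **(R1)** If $s_i\in C$, then $t_i$.
- **(R2)** If $a\equiv b\pmod 2$ and both cells are ready, then $y_a$ and $z_b$. If in addition $t_a$ is present, then $t_b$.
- **(R3)** $g_N$ is present. For $i>w$: if $i$ is marked, $g_i\wedge t_i\Rightarrow h_i$; if $i$ is first in its row, $h_i\Rightarrow g_{i-1}$; if it is not first, $g_i\Rightarrow g_{i-1}$ and $h_i\Rightarrow h_{i-1}$.
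- **(R4)** For $1\le j\le n$ and $i\in\{2j-1,2j\}$: if $s_i\notin C$, then $g_{2j}\Rightarrow h_i$. If $Q_j=\forall$, then $h_{2j-1}\wedge h_{2j}\Rightarrow g_{2j-2}$. If $Q_j=\exists$, each of $h_{2j-1},h_{2j}$ implies $g_{2j-2}$.

For fixed $C$ these are Horn rules, so the flag sets that satisfy them are closed under intersection. Rule (R2) will copy truth values from each row to the next.

**The GNN.** A nonempty set of frame nodes of $T$ that is not well-formed has a local *defect*. This is a missing spine neighbor of some node, a missing $p_1$ or $q_{w+1}$, or a later $p$- or $q$-leaf without its predecessor.

A ball of constant radius $k$ determines whether a node sees a defect, or a violation of (R1), (R3) or (R4). It also determines whether a cell is a sender or receiver, its parity, its readiness and its flags. In a forest, the depth-$k$ color determines this ball. So on induced subgraphs of the trees $T$, all these properties are functions of colors. Extend them arbitrarily to other colors, reading defects from colors computed within the frame.

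Call a general frame well-formed if no node sees a defect. With several senders and receivers, read (R2) as follows. If all of them are ready and have the same parity, every sender has its $y$-flag and every receiver its $z$-flag. If in addition every sender has its $t$-flag, so does every receiver. The label is now a condition on $\mathrm{col}(G)$, and Lemma 2.1(a) gives a fixed GNN.

Let $D(C)$, for well-formed $C$, be the least family of flag sets such that $D(C)$ satisfies the rules for $C$, and $D(C')\subseteq D(C)$ whenever $C'\subseteq C$. Let $C_T$ be the whole frame of $T$.

**Claim 1.** *Every valid view selects $g_0$ in $T$ if and only if $g_0\in D(C_T)$.*

Let $\mathcal P$ be valid. The subgraph of $T$ on a well-formed $C$ and all flags has label $l$. The flags that $\mathcal P$ selects in it satisfy the rules by (O1), and grow with $C$ by (V1). They therefore include $D(C)$.

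For the converse, let $\mathcal Q$ consist of:

- the single frame nodes;
- the graphs $T[C\cup Z]$ with $C$ well-formed and $Z\subseteq D(C)$;
- all connected graphs that are not isomorphic to an induced subgraph of $T$.

Let $G$ have label $l$ and a well-formed frame. A component of $G$ that does not embed in $T$ is selected entirely. Any other component is a copy of some $T[C\cup Z]$ with $C$ well-formed. A match of the second kind in it is the identity on the spine, and so on the leaves. By monotonicity of $D$, this component becomes $T[C\cup(Z\cap D(C))]$. Intersection preserves (R1), (R3) and (R4).

If a premise of (R2) holds in $\mathcal Q(G)$, it holds in $G$, so $G$ contains the required flags. Unchanged components keep them. In a changed component, the premise holds for its own sender and receiver using flags in $D(C)$. Its required flags thus lie in $D(C)$ and are kept.

By (O2), $\mathcal Q$ is valid. The flags it selects in $T$ are exactly $D(C_T)$, which proves the claim.

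**Claim 2.** *$g_0\in D(C_T)$ if and only if $\Phi$ is true.*

For a set $S$ of literals, let $\Phi_n(S)$ say that every clause meets $S$. Define
$$\Phi_{j-1}(S)=\Phi_j(S\setminus\{x_j\})\circ\Phi_j(S\setminus\{\neg x_j\}),$$
where $\circ$ is $\wedge$ if $Q_j=\forall$ and $\vee$ otherwise. Each $\Phi_j$ is monotone, and $\Phi_0$ of the set of all literals is the truth value of $\Phi$.

*Soundness.* Let $C$ have sender $a$ and receiver $b$, and let $S=\{\lambda_i:s_i\in C\}$. We show that a flag in $D(C)$ satisfies the following invariant.

| Flag | Invariant |
|---|---|
| $y_i$ | $b\ge i+w$ |
| $z_i$ | $a\ge i-w$ |
| $t_i$ | $\lambda_i\in S$ |
| $g_i$ in row $r\ge1$ | $K_{r+1},\dots,K_m$ all meet $S$ |
| $h_i$ in row $r\ge1$ | $K_r,\dots,K_m$ all meet $S$ |
| $g_{2j}$, $0\le j\le n$ | $\Phi_j(S)$ |
| $h_i$, $i\in\{2j-1,2j\}$, $1\le j\le n$ | $\Phi_j(S\setminus\{\lambda_i\})$ |

Each invariant survives enlarging $C$. Rules (R1), (R3) and (R4) preserve them by definition. In (R2), readiness gives $b\ge a-1+w$ and $a\ge b-1-w$, also in the cases $a=1$ and $b=w+1$. Hence $|b-a-w|\le1$. Since $w$ is even and $a\equiv b\pmod 2$, we get $b=a+w$. This gives the invariants of $y_a$ and $z_b$. It also gives $\lambda_a=\lambda_b$, and so the invariant of $t_b$.

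*Completeness.* For $1\le a\le N-w$, let $C(S,a)$ have literal set $S$, sender $a$ and receiver $a+w$. By (R1), (R2) and induction on $a$, the set $D(C(S,a))$ contains $y_a$, $z_{a+w}$, and every $t_i$ with $1\le i\le a+w$ and $\lambda_i\in S$.

Let $C(S)$ have literal set $S$ and all $p$- and $q$-leaves. Then $D(C(S))$ contains every $t_i$ with $\lambda_i\in S$. We show by downward induction that $\Phi_j(S)$ implies $g_{2j}\in D(C(S))$. For $j=n$ this follows from (R3). For the step, suppose $\Phi_j(S\setminus\{\lambda_i\})$ holds, where $i\in\{2j-1,2j\}$. The hypothesis and (R4) give
$$h_i\in D(C(S\setminus\{\lambda_i\}))\subseteq D(C(S)).$$
So if $\Phi_{j-1}(S)$ holds, (R4) yields $g_{2j-2}$. Taking $j=0$ and all literals proves Claim 2, and with it the theorem. ∎

### A.5 Proof of Theorem 3.2(3)

The upper bound is in §4. Fix a deterministic two-counter machine for which the set of configurations that eventually halt is RE-complete [16]. Call a configuration *terminal* if it has no successor.

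**The GNN.** Each frame type belongs to *side* 0 or 1. Each side has types $A$, $B$ and *end*, and one *state* type for each machine state. A frame is well-formed if adjacent nodes have the same side, end nodes have degree one in the frame, and all other nodes have degree two.

A set of frame nodes with exactly one state node *encodes* the configuration given by that state and its numbers of $A$- and $B$-nodes. A frame node is *lit* if it is a state node or carries a flag. There are two rules.

- **(S1)** Every frame neighbor of a lit node is lit.
- **(S2)** Suppose all frame nodes are lit and each side has exactly one state node. Let side $i$ encode $c_i$. Then the state node of side $i$ carries a flag if $c_i$ is terminal, or if $c_i$ steps to $c_{1-i}$ and the state node of side $1-i$ carries a flag.

A machine step is a Boolean combination of linear conditions on these counts. So Lemma 2.1(b) applies with $k=2$.

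For $c=(\sigma,x,y)$, let $T_c^i$ be the path $\textit{end},A^x,\sigma,B^y,\textit{end}$ on side $i$, with one flag on every node. It is a tree of degree at most 3 with label $l$.

**If $c$ halts.** Let $\mathcal P$ be valid. We show that $\mathcal P(T_c^i)=T_c^i$ for both $i$, by induction on the halting time. Let $c'$ be the successor of $c$, or $c$ itself if it is terminal. The graph $T_c^i\sqcup T_{c'}^{1-i}$ has label $l$. By (O1) and (S1), $\mathcal P$ selects all its flags on non-state nodes. If $c$ is not terminal, $\mathcal P$ selects the state flag of $T_{c'}^{1-i}$ by induction. In either case, (S2) forces the state flag of $T_c^i$. Now apply (V3).

**If $c$ does not halt.** Let $\mathcal Q$ consist of:

- the single frame nodes;
- the connected tidy graphs that contain a state node and have no flag on any state node;
- the connected well-formed frames that encode a halting configuration, with a flag added on the state node.

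Let $G$ have label $l$ and a well-formed frame. A flag on a non-state node is selected exactly when its component contains a state node. A connected well-formed frame inside $G$ is an entire component of the frame of $G$, since all its degrees are already full. So a flag on a state node is selected exactly when its component encodes a halting configuration.

In $\mathcal Q(G)$, components with a state node are fully lit and the others are unlit. Thus (S1) holds.

Suppose a premise of (S2) holds in $\mathcal Q(G)$ for side $i$. Every component then has a state node, so there are exactly two components, which encode $c_0$ and $c_1$. Either $c_i$ is terminal, or it steps to $c_{1-i}$, which halts because its state flag was selected. So $c_i$ halts. The premise also holds in $G$, so the required flag is present, and it is selected.

By (O2), $\mathcal Q$ is valid. It omits the state flag of $T_c^0$.

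Hence every valid view selects the state flag of $T_c^0$ if and only if $c$ halts. ∎

### A.6 Proof of Proposition 4.3

For a finite group $\Gamma$, a *$\Gamma$-lift* of $G$ is a graph $\tilde G$ with a map $\pi$ onto $G$ such that:

- $\pi$ preserves types and is bijective on neighborhoods;
- $\Gamma$ acts on $\tilde G$ by automorphisms, freely on nodes, with the fibers of $\pi$ as orbits.

The $j$-fold unrolling of a ring is a $\mathbb Z_j$-lift. The preimage of an induced subgraph is a $\Gamma$-lift of that subgraph. A lift multiplies all color counts by $|\Gamma|$, so it preserves the label under max or mean pooling.

We show by induction on $t$ that $\mathcal P^*$ selects all of every lift of a pattern in $\mathcal P_t$. By (V1), this statement implies that, for every lift of every graph,
$$\pi^{-1}(\mathcal P_t(G))\sqsubseteq\mathcal P^*(\tilde G).\tag{2}$$

The case $t=0$ is vacuous. Let $G$ be the minimal failure of $\mathcal P_t$ chosen by Algorithm 1, and take a $\Gamma$-lift of one of its components. Extend it to a $\Gamma$-lift $\tilde G$ of $G$ by adding $|\Gamma|$ copies of each other component.

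The subgraph $\mathcal P^*(\tilde G)$ is invariant under automorphisms, so it equals $\pi^{-1}(H)$ for some $H\sqsubseteq G$. By (2), $\mathcal P_t(G)\sqsubseteq H$. Since $\tilde G$ has label $l$, so does $\pi^{-1}(H)$, and hence so does $H$. By (V2), $H$ is a failure of $\mathcal P_t$, so $H=G$. With (V3), this completes the induction.

Taking the union of (2) over $t$ proves the first assertion. For the second, a valid view selects everything that $\mathcal P^*$ does. If the view is finite, its matches in a sufficiently long ring are proper connected subgraphs, hence paths. ∎
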